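# Smooth majorants for functions of $U$-statistics, damped Pearson coefficients and decoupling, with applications to limit theorems and sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the distribution of a sum of $U$-statistics of order at most $d$ is nearly blind to dependence of high order. Its Kolmogorov distance from the distribution under independence is at most $Cd^2\sqrt\delta+\phi(\delta)$ for every $\delta>0$. Here $\phi^2(\delta)$ is the multivariate Pearson coefficient with the contribution of each kernel of order $c$ multiplied by $e^{-\delta c}$. No assumption is made on the margins, the sample size or the kernels of the statistic, and the undamped coefficient may be exponentially large. For self-normalized statistics and for weak convergence, $d^2$ can be replaced by $d$, and the resulting scale of damping is optimal.

These results follow from a construction of pointwise majorants and minorants whose Hoeffding expansions decay exponentially. The same construction gives a maximal inequality for threshold functions under continuous resampling and the dimension-free tail bound $Cd^2/\sqrt k$ for their sensitivity. In particular, polynomial threshold functions of degree $d$ in $n$ signs have Boolean surface area at most $Cd^2\log(en)$.

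## 1. Introduction

A basic question about a dependent sample $X=(X_1,\dots,X_n)$ is when its statistics behave as they would for independent r.v.'s $\xi=(\xi_1,\dots,\xi_n)$ with the same margins. De la Peña, Ibragimov and Sharakhmetov [5] approached it by writing the density of $X$ with respect to the law of $\xi$ as $1+\sum_S g_S$, with degenerate kernels $g_S$. Pearson's coefficient is then $\phi_X^2=\sum_S Eg_S^2$. Their Theorems 7.2 and 7.3 transfer distributions and limit theorems from $\xi$ to $X$ when $\phi_X$ is small.

Those theorems apply to every statistic, so they require the two laws to be close in total variation. Many statistics in common use, however, are sums of functions of at most $d$ observations. Examples are sample means, autocovariances, quadratic forms and rank correlations. The mean of such a statistic does not involve the kernels $g_S$ with $|S|>d$. We ask how much the kernels of high order can affect its distribution.

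Two lines of work bear on this question. The first concerns $r$-independent r.v.'s, whose kernels of order at most $r$ vanish, and rests on polynomial majorants and minorants [1]. It covers linear forms in signs [6] and in hypercontractive variables [8], quadratic forms [7], polynomials of fixed degree [12] and, with nearly optimal $r$, Gaussian polynomials [17]. These results need no control of the higher kernels, but they need special margins. The low-order part of $\phi_X$ is also studied under the name of low-degree likelihood ratio [10, 14].

The second line concerns sensitivity. Following Kane's estimate [13], a recent preprint of OpenAI [19] proves the asymptotic Gotsman–Linial conjecture: a threshold function of degree $d$ in $n$ signs has average sensitivity at most $8d\sqrt n$. Grebennikov [9] treats zero sets of polynomials. Through the Cauchy–Schwarz inequality, [19] bounds the effect of the kernels of order above $r$ by $C\phi_Xd^{1/2}r^{-1/4}$. This is of no use when $X$ is concentrated on an exponentially small set. Average sensitivity also does not control the distribution of the sensitivity. For moments of order at most $1/2$, the available bounds have the form $C(d)(\log n)^{Cd^2}$ [4, 22], and it is remarked in [4] that the method of [19] does not seem to reach them.

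We show that a threshold function lies, *at every point*, between two functions that have nearly equal means and exponentially decaying Hoeffding expansions. Consequently, for every sum $h$ of $U$-statistics of order at most $d$ and every $\delta>0$,
$$\sup_t|P(h(X)\le t)-P(h(\xi)\le t)|\le Cd^2\sqrt\delta+\Big(\sum_S e^{-\delta|S|}Eg_S^2\Big)^{1/2}.$$
The dependence on $\phi_X$ thus becomes logarithmic. The same majorants show that the moments of the sensitivity of order below $1/2$ are bounded independently of $n$.

The majorants are covariant symbols, in the sense of Berezin [2], of certain orthogonal projections. Their means are estimated by comparing dimensions of spaces of polynomials. This device goes back to Smolensky [21], appears in the form needed here in Nie and Wang [18], and, as we understand it, also plays a part in [19]. We use in addition the random partitions of Peres [20], the two-point reduction of [3] and the symmetrization of [16]. The proofs do not rely on any earlier sensitivity bound.

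Two limitations should be stated. For threshold functions the rate $\sqrt\delta$ of the majorants is optimal, but we only locate the best power of $d$ between 1 and 2. Also, the higher kernels are damped and not discarded, so we obtain no bound in terms of $r$-independence alone.

The paper is organized as follows. Section 2 gives the general majorants, and Section 3 applies them to threshold functions. Section 4 contains the decoupling inequalities and limit theorems. Section 5 treats maximal inequalities and sensitivity. All proofs are in the Appendix.

## 2. General majorants for self-normalized vectors of $U$-statistics

Let $\xi_1,\dots,\xi_n$ be independent r.v.'s with arbitrary distributions. For $d\ge1$, let $\mathcal U_d$ be the class of functions
$$h(x)=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le d}a_S(x_i,\ i\in S)$$
with real Borel kernels $a_S$. The kernels need not be symmetric, degenerate or integrable.

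Throughout, $C$ denotes absolute constants, $I(\cdot)$ is the indicator function, and matrices carry the Hilbert–Schmidt norm. For a square integrable scalar or matrix function $f$ with Hoeffding decomposition $f(\xi)=\sum_Sf_S$, put
$$\mathcal E_\delta(f)=\sum_S\big(e^{\delta|S|}-1\big)E\|f_S\|^2 .$$
Then $\mathcal E_\delta^{1/2}$ is a seminorm, and $\delta\sum_S|S|E\|f_S\|^2\le\mathcal E_\delta(f)$. For a vector $v\ne0$, let $\sigma(v)=vv^\top/|v|^2$ be the projection onto its span, and let $\sigma(0)=0$.

**Theorem 2.1.** *Let $\Phi:\mathbf R^n\to\mathbf R^\ell$ have components in $\mathcal U_d$, and let $0<\delta\le(12d)^{-2}$. There is a Borel function $Q$, with values in the symmetric $\ell\times\ell$ matrices, such that*
$$\sigma(\Phi(x))\le Q(x)\le\mathrm{Id}\quad\text{for all }x\in\mathbf R^n,\tag{2.1}$$
$$E\operatorname{tr}\big(Q(\xi)-\sigma(\Phi(\xi))\big)\le8d\sqrt\delta,\qquad\mathcal E_\delta(Q)\le8d\sqrt\delta.\tag{2.2}$$

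**Remark 2.1.** The order $d\sqrt\delta$ is optimal. Let the $\xi_i$ be symmetric signs, $n\ge(12d)^2$ and $\delta=1/n$. Let $\Phi$ be a polynomial of degree $d$ in $\sum x_i$ that vanishes at $d$ alternate central values of this sum. Then $\sigma(\Phi)=I(\Phi\ne0)$ changes along a fraction of order $d/\sqrt n$ of the edges of the cube. By (6.4) below, one of the two quantities in (2.2) must be at least of this order.

## 3. Applications to threshold functions

The values of $h\in\mathcal U_d$ can be spread over arbitrarily many orders of magnitude. Therefore $I(h>0)$ cannot, in general, be approximated by a rational function of $h$ of bounded degree. The next theorem supplies a local normalization: the value of $h$ at a nearby random point.

Let $x^\delta$ be obtained from $x$ by replacing each $x_i$, independently with probability $1-e^{-\delta}$, by a new copy of $\xi_i$.

**Theorem 3.1.** *For $h\in\mathcal U_d$ and $\delta>0$, with the convention $0/0=0$,*
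$$E\,\frac{(h(\xi)-h(\xi^\delta))^2}{h(\xi)^2+h(\xi^\delta)^2}\le Cd^2\sqrt\delta .$$

Relative increments of this kind were studied by Kane [12, 13] for Gaussian variables and for signs. Theorems 2.1 and 3.1 give our main structural result.

**Theorem 3.2.** *Let $f=I(h>t)$, where $h\in\mathcal U_d$ and $t\in\mathbf R$, and let $\delta>0$. There are Borel functions $f_-,f_+$ such that, at every point, $f_-\le f\le f_+$ and $f_+-f_-\le4$, and such that*
$$E(f_+(\xi)-f_-(\xi))\le Cd^2\sqrt\delta,\qquad\mathcal E_\delta(f_\pm)\le Cd^2\sqrt\delta .$$

The example in Remark 2.1, with $h=\Phi^2$, shows that these bounds cannot both be of smaller order than $d\sqrt\delta$.

## 4. From dependence to independence through damped Pearson coefficients

Let $X$ have the same one-dimensional margins as $\xi$ and a square integrable density $1+\sum_{|S|\ge2}g_S$ with respect to the law of $\xi$. Here the $g_S$ are the Hoeffding components of the density, that is, the kernels of [5, Theorem 2.1].

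**Definition 4.1.** The *damped Pearson coefficient* of $X$ is given by
$$\phi_X^2(\delta)=\sum_{|S|\ge2}e^{-\delta|S|}Eg_S^2(\xi),\qquad\delta\ge0 .$$

Thus $\phi_X(0)=\phi_X$, and $\phi_X(\delta)$ is the ordinary Pearson coefficient of $X^{\delta/2}$. The inequalities below concern $X$ itself, with no noise added.

**Theorem 4.1.** *If $p,q\in\mathcal U_d$ have no common zero and $W=p^2/(p^2+q^2)$, then for every $\delta>0$,*
$$|EW(X)-EW(\xi)|\le12d\sqrt\delta+\phi_X(\delta).$$

**Theorem 4.2.** *For every $h\in\mathcal U_d$ and $\delta>0$,*
$$\sup_t|P(h(X)\le t)-P(h(\xi)\le t)|\le Cd^2\sqrt\delta+\phi_X(\delta).\tag{4.1}$$
*In particular, for every $r\ge2$, the left side is at most*
$$Cd^2\sqrt{\frac{\log\big(r(1+\phi_X^2)\big)}{r}}+\Big(\sum_{2\le|S|\le r}Eg_S^2\Big)^{1/2}.\tag{4.2}$$

For $r$-independent r.v.'s the last term of (4.2) vanishes. For fixed $d$ the bound then tends to zero as $r\to\infty$ whenever $\phi_X\le e^{o(r)}$.

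**Theorem 4.3.** *Let $X^{(k)}$, $k\ge1$, be random vectors as above, of arbitrary lengths, and let $\xi^{(k)}$ be their independent counterparts. Let $h_k\in\mathcal U_{d_k}$. Suppose that*
$$\phi_{X^{(k)}}(c/d_k^2)\to0\quad\text{for every }c>0 .\tag{4.3}$$
*Then $h_k(X^{(k)})$ converges in distribution to a r.v. $Y$ if and only if $h_k(\xi^{(k)})$ does.*

**Remark 4.1.** The scale $d_k^{-2}$ in (4.3) is optimal. Suppose that $d_k\to\infty$ and $\delta_kd_k^2\to\infty$. Choose multiples $n_k$ of 4 with $n_k\delta_k\to\infty$ and $n_k=o(d_k^2)$. Let $X^{(k)}$ consist of $n_k$ symmetric signs conditioned to have product 1. Then $\phi^2_{X^{(k)}}(\delta_k)=e^{-n_k\delta_k}\to0$.

The product of the signs equals $\cos(\pi s/2)$, where $s=\sum x_i$. Let $h_k$ be its Taylor polynomial of degree $d_k$ in $s$. Under both laws $s/d_k\to0$ in probability. Hence $h_k(X^{(k)})$ tends to 1, while $h_k(\xi^{(k)})$ tends in distribution to a symmetric sign.

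**Remark 4.2.** Condition (4.3) allows asymptotically singular laws. Consider a series of $n$ signs made of $b\to\infty$ independent blocks of length $r$, each conditioned to have product 1. Its total variation distance from independence is $1-2^{-b}$, so no comparison valid for all statistics can apply. However, $1+\phi_X^2(\delta)=(1+e^{-\delta r})^b$, and (4.3) holds as soon as $r/(d^2\log n)\to\infty$.

## 5. Further applications: maximal inequalities and sensitivity

In this section $f=I(h>t)$ with $h\in\mathcal U_d$. Let $\xi(u)$, $u\ge0$, be the stationary process in which each coordinate is resampled at the times of its own Poisson process of rate 1. A bound on noise sensitivity compares $f$ at two fixed times. The next theorem controls the whole path.

**Theorem 5.1.** *For every $\delta>0$,*
$$P\big(f(\xi(u))\ne f(\xi(0))\text{ for some }u\le\delta\big)\le Cd^2\sqrt\delta .$$

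The *sensitivity* of $f$ at $x$ is
$$s(x)=\sum_{i=1}^nP\big(f(x_1,\dots,x_{i-1},\xi_i,x_{i+1},\dots,x_n)\ne f(x)\big).$$
For symmetric signs, $2s(x)$ is the number of pivotal coordinates, and $E\sqrt{2s(\xi)}$ is the Boolean surface area.

**Theorem 5.2.** *For every $k>0$,*
$$P(s(\xi)\ge k)\le Cd^2/\sqrt k .$$
*Consequently, $Es(\xi)^\alpha\le C_\alpha d^{4\alpha}$ for $0<\alpha<1/2$, and $E\sqrt{s(\xi)}\le Cd^2\log(en)$.*

**Theorem 5.3.** *Let the $\xi_i$ be symmetric signs. Leave a uniformly chosen set of $m\ge1$ coordinates free, and fix the others at random. The probability that the resulting restriction of $f$ is not identically constant is at most $Cd^2m/\sqrt n$.*

Majority functions show that the orders $k^{-1/2}$, for $k\ge1$, and $m/\sqrt n$, for $m\le\sqrt n$, are optimal. The restriction lemma of Kabanets, Kane and Lu [11] leaves more coordinates free, but it gives only approximate constancy, with losses that are superpolynomial in $d$.

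## 6. Appendix: Proofs

On the cube $\{-1,1\}^N$ we use the uniform distribution. We write $x^j$ for $x$ with its $j$th sign reversed, $D_jf(x)=f(x)-f(x^j)$, and $w_S(x)=\prod_{i\in S}x_i$. The Hoeffding components of $f$ are then $\hat f(S)w_S$.

### Proof of Theorem 2.1

Put $\kappa=2e^{-\delta}-1$, and define $\lambda=e^{-\beta}\in(0,1)$ by
$$\kappa=\frac{2\sqrt\lambda}{1+\lambda}=\frac1{\cosh(\beta/2)} .$$
Then $\beta^2/8\le(1-\kappa)/\kappa\le4\delta$, so $\beta d\le6d\sqrt\delta\le1/2$. Hence
$$\lambda^{-d}-1\le8d\sqrt\delta.\tag{6.1}$$

*Step 1: construction on the cube.* First let $\Phi$ be a vector of polynomials of degree at most $d$ on $\{-1,1\}^n$, and let $\rho=P(\Phi\ne0)$. In a Euclidean space $\mathcal H$ with orthonormal basis $e_S$, $S\subseteq\{1,\dots,n\}$, consider the unit vectors
$$k_x=(1+\lambda)^{-n/2}\sum_S\lambda^{|S|/2}w_S(x)e_S .$$
Let $\Pi$ be the orthogonal projection of $\mathbf R^\ell\otimes\mathcal H$ onto the span of the vectors $\Phi(x)\otimes k_x$. Write $\Pi=(\Pi_{ab})_{a,b\le\ell}$ in blocks acting on $\mathcal H$, and define
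$$Q_{ab}(x)=k_x^\top\Pi_{ab}k_x .$$
The matrix $Q(x)$ is a compression of $\Pi$, so $0\le Q(x)\le\mathrm{Id}$. Also $Q(x)\Phi(x)=\Phi(x)$. Together these give (2.1).

*Step 2: the mean.* Let $\Lambda_j$ project $\mathcal H$ onto the span of the $e_S$ with $|S|\le j$, and let $v_j$ be its rank. The operator $R=Ek_xk_x^\top$ is diagonal, with entries $\lambda^{|S|}(1+\lambda)^{-n}$. Thus
$$R=\sum_{j=0}^\infty c_j\Lambda_j,\qquad c_j=\frac{(1-\lambda)\lambda^j}{(1+\lambda)^n},\qquad\sum_jc_jv_j=\operatorname{tr}R=1 .$$
We let $R$ and $\Lambda_j$ act on the second factor of $\mathbf R^\ell\otimes\mathcal H$.

The range of $\Lambda_j\Pi$ is spanned by the vectors $\Phi(x)\otimes\Lambda_jk_x$. As functions of $x$, their coordinates belong to the space $L$ of polynomials of degree at most $j+d$ that vanish on $\{\Phi=0\}$. Since row rank equals column rank, $\Lambda_j\Pi$ has rank at most $\dim L$.

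In $\ell^2(\{-1,1\}^n)$, the projection onto all polynomials of degree at most $j+d$ has constant diagonal $2^{-n}v_{j+d}$. It dominates the projection onto $L$, whose diagonal vanishes on $\{\Phi=0\}$. So $\dim L\le\rho v_{j+d}$. As $\Lambda_j\Pi$ is a contraction,
$$\operatorname{tr}(\Lambda_j\Pi)=\|\Lambda_j\Pi\|^2\le\rho v_{j+d}.$$
Using $c_j=\lambda^{-d}c_{j+d}$, we obtain
$$E\operatorname{tr}Q=\operatorname{tr}(R\Pi)\le\rho\sum_jc_jv_{j+d}\le\rho\lambda^{-d}.\tag{6.2}$$

*Step 3: the coefficients.* Identify $\mathcal H$ with $(\mathbf R^2)^{\otimes n}$, and put
$$r_0=\frac1{1+\lambda}\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad\tau=\frac{\lambda^{1/4}}{\sqrt{1+\lambda}}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $R=r_0^{\otimes n}$, and
$$k_xk_x^\top=\bigotimes_{i=1}^n r_0^{1/4}\big(r_0^{1/2}+x_i\tau\big)r_0^{1/4}=\sum_Sw_S(x)R^{1/4}B_SR^{1/4},$$
where $B_S$ is the tensor product with factor $\tau$ for $i\in S$ and $r_0^{1/2}$ for $i\notin S$. The $B_S$ are orthogonal in the Hilbert–Schmidt inner product, and $\|B_S\|^2=\kappa^{|S|}$. Moreover $\hat Q_{ab}(S)=\operatorname{tr}(R^{1/4}\Pi_{ab}R^{1/4}B_S)$. The Bessel and Cauchy–Schwarz inequalities give
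$$\sum_S\kappa^{-|S|}\|\hat Q(S)\|^2\le\|R^{1/4}\Pi R^{1/4}\|^2=\operatorname{tr}\big((R^{1/2}\Pi)^2\big)\le\operatorname{tr}(R\Pi)\le\rho\lambda^{-d}.\tag{6.3}$$

*Step 4: arbitrary margins.* For $y,y'\in\mathbf R^n$ and $\varepsilon\in\{-1,1\}^n$, let $z(\varepsilon)$ have $i$th coordinate $y_i$ if $\varepsilon_i=1$, and $y_i'$ otherwise. The function $\varepsilon\mapsto\Phi(z(\varepsilon))$ has degree at most $d$. Let $Q^{y,y'}(\varepsilon)$ be its majorant from Step 1. This is a Borel function of $(y,y')$.

Reversing $\varepsilon_i$ acts on $k_\varepsilon$ by a fixed orthogonal map. Hence $Q^{y,y'}(\varepsilon)$ is unchanged if we interchange $y_i,y_i'$ and reverse $\varepsilon_i$ at the same time. With $\xi'$ an independent copy of $\xi$, define
$$Q(x)=EQ^{x,\xi'}(1,\dots,1).$$
Then (2.1) holds. Now write $\rho=P(\Phi(\xi)\ne0)$. By the symmetry just noted and (6.2), $E\operatorname{tr}Q(\xi)\le\rho\lambda^{-d}$. Since $E\operatorname{tr}\sigma(\Phi(\xi))=\rho$, (6.1) gives the first bound in (2.2).

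Let $G$ be any square integrable matrix function. Take $(y,y')=(\xi,\xi')$, and let $\hat G(S)$ denote the coefficients of $\varepsilon\mapsto G(z(\varepsilon))$. If $\varepsilon'$ is a $\kappa$-correlated copy of the uniform vector $\varepsilon$, their coordinates agree with probability $(1+\kappa)/2=e^{-\delta}$. Therefore
$$E\sum_S\kappa^{|S|}\|\hat G(S)\|^2=E\langle G(z(\varepsilon)),G(z(\varepsilon'))\rangle=\sum_Se^{-\delta|S|}E\|G_S\|^2 .$$
By symmetry, Parseval's identity and (6.3),
$$E\langle G(\xi),Q(\xi)\rangle=E\sum_S\langle\hat G(S),\hat Q^{\xi,\xi'}(S)\rangle\le\Big(\rho\lambda^{-d}\sum_Se^{-\delta|S|}E\|G_S\|^2\Big)^{1/2}.$$
The choice $G=\sum_Se^{\delta|S|}Q_S$ gives $\sum_Se^{\delta|S|}E\|Q_S\|^2\le\rho\lambda^{-d}$. On the other hand, $E\|Q(\xi)\|^2\ge\rho$ by (2.1). Subtracting proves the second bound in (2.2). □

We record a consequence for the cube $\{-1,1\}^N$. Suppose that $\eta$ bounds both quantities in (2.2) for $\delta=1/N$. Since $0\le Q-\sigma(\Phi)\le\mathrm{Id}$, we have $E\|Q-\sigma(\Phi)\|^2\le\eta$. Also $\sum_jE\|D_jQ\|^2=4\sum_S|S|\|\hat Q(S)\|^2\le4N\eta$. Hence
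$$\sum_jE\|D_j\sigma(\Phi)\|^2\le16N\eta.\tag{6.4}$$
The left side is thus at most $Cd\sqrt N$. This last bound is trivial when $N<(12d)^2$, so it holds for all $N$.

### Proof of Theorem 3.1

We need three lemmas. For $J\subseteq\{1,\dots,N\}$, let $[x,J]$ be the subcube of points that agree with $x$ outside $J$.

**Lemma 6.1.** *Let $G$ be a scalar or matrix function on the cube. Let $x$ be uniform, and let $J$ contain each index with probability $p$, all independently. For $\nu\ge1$,*
$$E\Big[I(|J|\le\nu)\max_{y\in[x,J]}\|G(y)-G(x)\|^2\Big]\le4e\,\mathcal E_{p\nu}(G).$$

*Proof.* The restriction of $G$ to $[x,J]$ has coefficients $A_U=\sum_{S\cap J=U}\hat G(S)w_{S\setminus J}(x)$, $U\subseteq J$. The squared maximum is at most
$$4\Big(\sum_{U\ne\emptyset}\|A_U\|\Big)^2\le4(1+1/\nu)^{|J|}\sum_{U\ne\emptyset}\nu^{|U|}\|A_U\|^2 .$$
When $|J|\le\nu$, the factor in front is at most $4e$. The last sum has expectation
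$$\sum_S\big[(1-p+p\nu)^{|S|}-(1-p)^{|S|}\big]\|\hat G(S)\|^2\le\mathcal E_{p\nu}(G).\qquad□$$

Let $H$ be a polynomial of degree at most $d$ with no zeros on the cube. Let $\Psi_j(x)\in\mathbf R^2$ be the pair of values of $H$ obtained by setting $x_j=1$ and $x_j=-1$. It does not depend on $x_j$. For $a>0$, consider the three open cones
$$\{uv<0\},\qquad\{|u|>e^{a/2}|v|\},\qquad\{|v|>e^{a/2}|u|\}.\tag{6.5}$$

**Lemma 6.2.** *There is an integer $L_a$, depending only on $a$, with the following property. For any subcube $[x,J]$, there are at most $L_ad$ indices $j\in J$ such that $\Psi_j$ maps all of $[x,J]$ into a single one of the cones (6.5).*

*Proof.* Suppose that $d+1$ indices correspond to the first cone. On a subcube spanned by them, all terms of the alternating sum of $H$ have the same sign. This is impossible, because the sum vanishes.

Suppose that $(L+1)d$ indices correspond to the other two cones. A subcube spanned by them has a vertex $y^*$ such that $|H(y)|\le e^{-ak/2}|H(y^*)|$ at Hamming distance $k$ from $y^*$. The average of $H$ over the points of this subcube at distance $k$ is a polynomial $q(k)$ of degree at most $d$, with $q(0)=H(y^*)\ne0$. Lagrange interpolation at $Ld,\dots,Ld+d$ gives
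$$|q(0)|\le\frac{(2(L+1)d)^d}{d!}e^{-aLd/2}|q(0)|\le\big(2e(L+1)e^{-aL/2}\big)^d|q(0)| .$$
This is false for a sufficiently large integer $L=L(a)$. Take $L_a=L+2$. □

For $r>0$ put $b(r)=\min(1,|\log r|)$, and for $r<0$ put $b(r)=1$. Write
$$r_j(x)=H(x^j)/H(x),\qquad b_j=b(r_j),\qquad\Sigma=\sum_{j=1}^Nb_j^2 .$$

**Lemma 6.3.** *For $0<c<1$, we have $P(\Sigma>cN)\le C_cd^2/\sqrt N$.*

*Proof.* Let $a=\sqrt{c/2}$. Call $j$ *steep* at $x$ if $b_j(x)>a$. If $\Sigma(x)>cN$, then at least $cN/2$ indices are steep.

For steep $j$, the line through $\Psi_j(x)$ belongs to a fixed compact set of lines, namely those with $uv\le0$ or $|\log(v/u)|\ge a$. This set is covered by the open cones (6.5). So there is $\theta=\theta(c)>0$ such that all lines whose angle with $\Psi_j(x)$ has sine at most $\theta$ lie in a single one of these cones.

Set
$$m=L_ad,\qquad p=\frac{4m}{cN},\qquad\nu=4pN,\qquad\delta=p\nu=\frac{64m^2}{c^2N}.$$
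We may assume $\delta\le(12d)^{-2}$, since otherwise the assertion is trivial. In particular $p<1$. Choose $J$ as in Lemma 6.1. Call $j$ *loose* if, for some $y\in[x,J]$, the angle between $\Psi_j(y)$ and $\Psi_j(x)$ has sine greater than $\theta$. This event depends only on $x$ and $J\setminus\{j\}$.

Apply Theorem 2.1 to $\Psi_j$, as a function of the other $N-1$ signs. Let $Q_j$ be the majorant, and put $\sigma_j=\sigma(\Psi_j)$. By (2.1), $Q_j(y)\sigma_j(y)=\sigma_j(y)$. The sine in question therefore equals
$$\|(\mathrm{Id}-\sigma_j(x))\sigma_j(y)\|=\|(Q_j(y)-\sigma_j(x))\sigma_j(y)\|\le\|Q_j(y)-Q_j(x)\|+\|Q_j(x)-\sigma_j(x)\| .$$
Lemma 6.1, (2.2) and Chebyshev's inequality give
$$P\big(j\text{ is loose},\ |J\setminus\{j\}|\le\nu\big)\le C\theta^{-2}d\sqrt\delta .$$
If $Z$ is the number of loose indices in $J$, it follows that
$$E[Z\,I(|J|\le\nu)]\le CpN\theta^{-2}d\sqrt\delta .$$

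Now fix $x$ with $\Sigma(x)>cN$. The number of steep indices in $J$ is binomial with mean at least $2m$, so it is at least $2m$ with probability at least $1/2$. Also $P(|J|\le\nu)\ge3/4$. By Lemma 6.2, at most $m$ steep indices in $J$ fail to be loose. Hence, with probability at least $1/4$, we have $Z\ge m$ and $|J|\le\nu$. Thus
$$P(\Sigma>cN)\le C\,\frac{pN}{m}\,\theta^{-2}d\sqrt\delta\le C_cd^2/\sqrt N.\qquad□$$

We now prove, by induction on $N$, that every such polynomial $H$ satisfies
$$E\Sigma\le A\sqrt N,\qquad A=C_0d^2,\tag{6.6}$$
where $C_0$ is an absolute constant. As in Marchaud's inequality in approximation theory, first differences will be controlled by second differences.

Consider the multiplicative characters $\chi(r)=(\operatorname{sgn}r)^\omega|r|^{iu}$. Let $\operatorname{Av}$ denote the uniform average over $\omega\in\{0,1\}$ and $u\in[0,1]$. Direct integration gives
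$$|1-\chi(r)|\le2b(r),\qquad b(r)^2\le C\operatorname{Av}|1-\chi(r)|^2.\tag{6.7}$$

*Low orders.* Suppose that (6.6) holds in dimension $K$. Let $\xi$ have any product law, and let $h\in\mathcal U_d$ be a.s. nonzero. Assign the coordinates independently and uniformly to $K$ blocks. For $\varepsilon\in\{-1,1\}^K$, form $z(\varepsilon)$ by taking the coordinates of block $j$ from $\xi$ or from an independent copy, according to $\varepsilon_j$.

Almost surely $h(z(\varepsilon))$ is a polynomial of degree at most $d$ with no zeros. The pair $(z(\varepsilon),z(\varepsilon^j))$ corresponds to resampling each coordinate with probability $1/K$. Thus, for $F=\chi(h)$, (6.6) and (6.7) give
$$2\sum_S\big(1-(1-1/K)^{|S|}\big)E|F_S|^2\le4A/\sqrt K.\tag{6.8}$$
In particular,
$$\sum_{|S|\le K}|S|\,E|F_S|^2\le4A\sqrt K.\tag{6.9}$$

*High orders.* Let $F=\chi(H)$ on $\{-1,1\}^N$, and let $\Theta_l(x)=\sigma(H(x),H(x^l))=\sigma(1,r_l(x))$. For $j\ne l$,
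$$D_jD_lF(x)=F(x)\Big[(1-\chi(r_j))(1-\chi(r_l))+\chi(r_j)\big(\chi(r_l(x^j))-\chi(r_l(x))\big)\Big].$$
If $r\in[1/e,e]$ and $r'\ne0$, then $|\chi(r')-\chi(r)|\le C\|\sigma(1,r')-\sigma(1,r)\|$. Indeed, $\sigma(1,\cdot)$ extends to a smooth embedding of the projective line, and the characters are bounded and uniformly Lipschitz near $[1/e,e]$. It follows that
$$|D_jD_lF|\le4b_jb_l+C\|D_j\Theta_l\|+C\|D_l\Theta_j\|$$
whenever $b_l<1$. By symmetry this also holds when $b_j<1$, and it is trivial when $b_j=b_l=1$. Squaring, summing and applying (6.4) to each $\Theta_l$, we get
$$16\sum_S|S|(|S|-1)|\hat F(S)|^2=\sum_{j\ne l}E|D_jD_lF|^2\le C\big(E\Sigma^2+dN^{3/2}\big).\tag{6.10}$$

*The induction.* By (6.7), $E\Sigma\le C\operatorname{Av}\sum_S|S||\hat F(S)|^2$. Let $1\le K<N$. Use (6.9) for $|S|\le K$, and (6.10) for $|S|>K$. This gives, with an absolute constant $C_1\ge1$,
$$E\Sigma\le C_1\Big(A\sqrt K+K^{-1}\big(E\Sigma^2+dN^{3/2}\big)\Big).$$
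Fix $\gamma=1/(32C_1^2)$. For $N<1/\gamma$, (6.6) follows from $\Sigma\le N$, provided $C_0\ge\gamma^{-1/2}$. For $N\ge1/\gamma$, take $K=\lceil\gamma N\rceil\le2\gamma N$. Lemma 6.3 gives
$$E\Sigma^2\le\gamma^2N\,E\Sigma+N^2P(\Sigma>\gamma^2N)\le\gamma^2N\,E\Sigma+Cd^2N^{3/2}.$$
Hence
$$E\Sigma\le\tfrac14A\sqrt N+\tfrac12E\Sigma+C_2d^2\sqrt N,$$
where $C_2$ does not depend on $C_0$. Taking $C_0\ge4C_2$ completes the proof of (6.6).

*Conclusion.* We may assume $\delta\le1$. Suppose first that $h(\xi)\ne0$ a.s., and take $K=\lfloor1/\delta\rfloor$. Since $e^{-\delta}\ge1-1/K$, (6.8) gives $E|F(\xi)-F(\xi^\delta)|^2\le4A/\sqrt K$ for $F=\chi(h)$. By (6.7),
$$E\,b\big(h(\xi^\delta)/h(\xi)\big)^2\le Cd^2\sqrt\delta .$$
The theorem follows because $(u-v)^2/(u^2+v^2)\le2b(v/u)^2$. For general $h$, apply this to $h-t_k$, where the $t_k\to0$ are not atoms of $h(\xi)$, and use Fatou's lemma. □

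### Proof of Theorem 3.2

We may assume $t=0$. If $\delta>(12d)^{-2}$, take $f_-=0$ and $f_+=1$.

Otherwise, let $\zeta$ denote the random set of replaced coordinates together with their new values, and put $h_\zeta(x)=h(x^\delta)$. For fixed $\zeta$, this function belongs to $\mathcal U_d$. Apply Theorem 2.1 to $\Phi_\zeta=(h-h_\zeta,\,h+h_\zeta)$. The construction gives a majorant $Q^\zeta(x)$ that is jointly Borel in $\zeta$ and $x$. We have
$$\sigma(\Phi_\zeta)_{11}=\frac{(h-h_\zeta)^2}{2(h^2+h_\zeta^2)},$$
and this is at least $1/2$ when exactly one of $h,h_\zeta$ is positive.

Define
$$T_\delta f(x)=Ef(x^\delta),\qquad q(x)=E_\zeta Q^\zeta_{11}(x),\qquad f_\pm=T_\delta f\pm2q .$$
Then $|f-T_\delta f|\le2q\le2$ everywhere, which gives the pointwise assertions. Theorems 2.1 and 3.1 give $Eq(\xi)\le Cd^2\sqrt\delta$. By convexity, $\mathcal E_\delta(q)\le8d\sqrt\delta$. Finally, $T_\delta$ multiplies $f_S$ by $e^{-\delta|S|}$, so
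$$\mathcal E_\delta(T_\delta f)\le\sum_S(1-e^{-\delta|S|})Ef_S^2=\tfrac12P\big(f(\xi)\ne f(\xi^\delta)\big)\le Eq(\xi).$$
The triangle inequality for $\mathcal E_\delta^{1/2}$ finishes the proof. □

### Proof of Theorems 4.1–4.3

For bounded $G$, the Cauchy–Schwarz inequality gives
$$|EG(X)-EG(\xi)|=\Big|\sum_{|S|\ge2}Eg_SG_S\Big|\le\phi_X(\delta)\big(\operatorname{Var}G(\xi)+\mathcal E_\delta(G)\big)^{1/2}.\tag{6.11}$$

In Theorem 4.1 we may assume $12d\sqrt\delta\le1$. Apply Theorem 2.1 to $\Phi=(p,q)$. Then $W\le Q_{11}\le1$ and $1-W\le Q_{22}\le1$. For $G=Q_{11}$ and $G=Q_{22}$, the last factor in (6.11) is at most $(1/4+2/3)^{1/2}<1$. Hence
$$EW(X)\le EQ_{11}(\xi)+\phi_X(\delta)\le EW(\xi)+8d\sqrt\delta+\phi_X(\delta).$$
The same inequality holds for $1-W$, and Theorem 4.1 follows.

In (4.1) we may assume that $d^2\sqrt\delta$ is smaller than any prescribed absolute constant. Let $f=I(h>t)$, and take $f_\pm$ from Theorem 3.2. We have $\operatorname{Var}f\le1/4$ and $E(f_\pm-f)^2\le4E(f_+-f_-)$. So the last factor in (6.11) is at most 1 for $G=f_\pm$. Now (4.1) follows from $Ef_-(X)\le Ef(X)\le Ef_+(X)$.

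For (4.2), take $\delta=r^{-1}\log(r(1+\phi_X^2))$. The kernels of order above $r$ then contribute at most $1/r$ to $\phi_X^2(\delta)$.

For Theorem 4.3, apply Theorem 4.1 with $p=1$, $q=h_k-t$ and $\delta=c/d_k^2$. Letting first $k\to\infty$ and then $c\to0$, we find that, for every $t$,
$$E\frac1{1+(h_k(X^{(k)})-t)^2}-E\frac1{1+(h_k(\xi^{(k)})-t)^2}\to0 .$$
Suppose that one of the two sequences converges in distribution to $Y$. Then every vague limit point of the other has the same convolution with the Cauchy density as the law of $Y$. The Fourier transform of that density has no zeros, so the limit point is the law of $Y$. □

### Proof of Theorems 5.1–5.3

Take $f_\pm$ from Theorem 3.2, and let $\mathcal A=\{f_+-f_-<1/2\}$. By Markov's inequality, $P(\xi\notin\mathcal A)\le Cd^2\sqrt\delta$. Since $f_-\le f\le f_+$ everywhere,
$$x\in\mathcal A,\ \ f(y)\ne f(x)\quad\Longrightarrow\quad\max_\pm|f_\pm(y)-f_\pm(x)|\ge1/2.\tag{6.12}$$

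For Theorem 5.1, we use the forward–backward decomposition of Lyons and Zheng [15]. The process $\xi(u)$ is reversible, with generator $\mathcal LG=-\sum_S|S|G_S$. For bounded $G$, let
$$M_u=G(\xi(u))-G(\xi(0))-\int_0^u\mathcal LG(\xi(v))\,dv,$$
and let $M'$ be the corresponding martingale for the process reversed at time $\delta$. Outside the finitely many jump times,
$$2\big(G(\xi(u))-G(\xi(0))\big)=M_u-M'_\delta+M'_{\delta-u}.$$
Both martingales have second moment $2\delta\sum_S|S|EG_S^2\le2\mathcal E_\delta(G)$ at time $\delta$. Doob's inequality gives
$$E\sup_{u\le\delta}|G(\xi(u))-G(\xi(0))|^2\le C\mathcal E_\delta(G).$$
Apply this to $G=f_\pm$, and use (6.12).

For Theorem 5.2, take $\delta=1/k$. By (6.12),
$$E[s(\xi)I(\xi\in\mathcal A)]\le8\sum_\pm\sum_S|S|\,E(f_\pm)_S^2\le8k\sum_\pm\mathcal E_\delta(f_\pm)\le Cd^2\sqrt k .$$
Markov's inequality and the bound on $P(\xi\notin\mathcal A)$ give the tail estimate. The moment estimates follow by integration, since $s\le n$.

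For Theorem 5.3, let $\pi_m$ be the probability in question. It is nondecreasing in $m$. Apply Lemma 6.1 to $f_\pm$ with $p=m/n$, $\nu=4m$ and $\delta=4m^2/n$. The event $m\le|J|\le4m$ has probability at least $1/4$. Therefore, by (6.12),
$$\tfrac14\pi_m\le P(\xi\notin\mathcal A)+16e\sum_\pm\mathcal E_\delta(f_\pm)\le Cd^2m/\sqrt n.\qquad□$$

## References

[1] Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.* **38**.

[2] Berezin, F. A. (1972). Covariant and contravariant symbols of operators. *Math. USSR Izv.* **6**.

[3] Blais, E., O'Donnell, R. and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning* **80**.

[4] Chang, F., Slote, J., Tseng, C.-K., Volberg, A. and Zhang, H. (2026). The estimates for Boolean surface area of polynomial threshold functions. arXiv:2604.08095.

[5] de la Peña, V. H., Ibragimov, R. and Sharakhmetov, S. (2006). Characterizations of joint distributions, copulas, information, dependence and decoupling, with applications to time series. arXiv:math/0611166.

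[6] Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R. and Viola, E. (2010). Bounded independence fools halfspaces. *SIAM J. Comput.* **39**.

[7] Diakonikolas, I., Kane, D. M. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. arXiv:0911.3389.

[8] Gopalan, P., O'Donnell, R., Wu, Y. and Zuckerman, D. (2010). Fooling functions of halfspaces under product distributions. arXiv:1001.1593.

[9] Grebennikov, A. (2026). Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708.

[10] Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S. and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

[11] Kabanets, V., Kane, D. M. and Lu, Z. (2017). A polynomial restriction lemma with applications. *Proc. 49th STOC*.

[12] Kane, D. M. (2012). A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.

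[13] Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity* **23**.

[14] Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

[15] Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**.

[16] Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

[17] Near-optimal independence for fooling Gaussian PTFs. Preprint, arXiv:2612.47788.

[18] Nie, Z. and Wang, A. Y. (2015). Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A* **134**.

[19] OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math.

[20] Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

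[21] Smolensky, R. (1993). On representations by low-degree polynomials. *Proc. 34th FOCS*.

[22] Tseng, C.-K. and Volberg, A. (2026). Small moments of the sensitivity of polynomial threshold functions. arXiv:2606.16004.
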